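# A SHORT PROOF OF THE SPECTRAL BOUND FOR THE RANDOMIZED SR1 METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The randomized symmetric rank-one (SR1) update was recently shown to reduce the spectral error of a Hessian approximation to a $1/r$ fraction of its initial trace in $\mathcal O(r(\ln r)^3+\ln\frac1p)$ steps, with probability $1-p$. We give a one-page proof of this theorem under the same fourth-moment assumption, with the optimal count $\mathcal O(r+\ln\frac1p)$. The proof rests on one identity: the update of the error matrix commutes with the map $\mathbf Q\mapsto\mathbf Q(\mathbf I+\ell\mathbf Q)^{-1}$. This turns a decrease of the trace into a decrease of the spectral norm, so no individual eigenvalue has to be tracked. We also give a short proof that a regularized SR1 method converges on self-concordant functions at the rate $\mathcal O(d_{\rm eff}/k^2)$, improving the earlier $\tilde{\mathcal O}(d_{\rm eff}^2/k^2)$.

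## 1 INTRODUCTION

Consider a quasi-Newton method applied to the smooth convex problem
$$\min_{x\in\mathbb R^d}f(x).\tag{1}$$
When $d$ is large, the method stops long before its low-rank updates have recovered the Hessian. Its speed then depends on how well $k\ll d$ updates approximate the Hessian in the spectral norm.

Anonymous (n.d.), called *the original paper* below, answered this question for the randomized SR1 update. Its main theorem (Theorem 1 there) concerns a target $\mathbf A$, an initial matrix $0\preceq\mathbf B_0\preceq\mathbf A$, and parameters $r\ge3$ and $0<p<1$. It states that, with probability at least $1-p$,
$$\|\mathbf A-\mathbf B_K\|_2\le\frac{\operatorname{tr}(\mathbf A-\mathbf B_0)}{r}\tag{2}$$
after $K=\mathcal O(r(\ln r)^3+\ln\frac1p)$ updates. A dimension-independent convergence rate for (1) is then derived from this bound.

The difficulty is that a rank-one update need not lower the largest eigenvalue at all. The original proof therefore works in two stages. It compares the roots of a secular equation with those of an auxiliary rational function, locates a comparison point by an integral estimate, and runs an induction over scales of eigenvalue indices.

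We show that these steps can be dropped. We write the error as $\mathbf Q(\mathbf I+\ell\mathbf Q)^{-1}$ with $\operatorname{tr}\mathbf Q\le1$, so that its norm is at most $1/(1+\ell)$. An SR1 step preserves this form, and with constant probability it lets us raise $\ell$ by $1/3$. It only remains to count such steps. The probabilistic tools are the Cauchy–Schwarz inequality and Markov's inequality, the latter in maximal form so that all iterations are covered at once.

**Organization.** Section 2 compares the argument with earlier techniques, and Section 3 fixes the setting. Section 4 derives the spectral bound from two lemmas, each proved in a few lines in Appendix A. Section 5 gives the application to (1), which is proved in Appendix B. Section 6 concludes.

## 2 RELATED WORK

**Quasi-Newton methods.** Explicit rates for greedy and randomized updates are due to Rodomanov & Nesterov (2021) and Lin et al. (2022), who measure the error by trace-type quantities. We keep two ideas from the original paper: the one-step trace decrease (its Lemma 7, reproved here within Lemma 2) and the scalar flow that it uses as a heuristic. None of its results is assumed.

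**Low-rank approximation.** The matrix $\mathbf B_k-\mathbf B_0$ is a Nyström approximation of $\mathbf A-\mathbf B_0$. For Gaussian directions, spectral bounds follow from Halko et al. (2011), and Saibaba & Międlar (2023) treat several other ensembles. These analyses rest on singular value estimates for random matrices. Epperly (2026) and Fang et al. (2026) bound the spectral error of randomly pivoted Cholesky through a trace inequality for convex spectral cutoffs. Their sampling rule differs from ours, and their counts carry a logarithmic factor.

**Small-ball methods.** The error $\|\mathbf A-\mathbf B_k\|_2$ is also the squared radius of a random section of an ellipsoid. Such sections are studied by Mendelson (2013) and Hinrichs et al. (2019). Through this reformulation, the order $r+\ln\frac1p$ can be extracted from Mendelson's small-ball inequality (see Tropp, 2015, Proposition 5.1), so our contribution is the proof and not that order. The small-ball route needs symmetrization, the contraction principle and concentration for an empirical process, in addition to a second-moment estimate. Our proof needs only the last of these, for one fixed matrix at a time.

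**Barrier methods.** The closest argument to ours is the lower barrier of Batson et al. (2012), randomized by Srivastava & Vershynin (2013) and given tail bounds by Yaskov (2014). Our potential $\operatorname{tr}\mathbf Q$ is their barrier, evaluated at the inverse of the error on its range. The randomized versions construct a sample-dependent shift, prove it feasible and estimate its moments; see Lemmas 2.2–2.5 of Srivastava & Vershynin (2013). For SR1, an exact identity and the fixed shift $1/3$ replace this work. The identity is a special case of the classical fact that shorting an operator commutes with parallel addition (Anderson & Trapp, 1975; Antezana et al., 2005). We prove the case we need directly.

## 3 PRELIMINARIES

### 3.1 NOTATION AND PROBLEM SETUP

Write $a_+=\max\{a,0\}$, and $\|v\|_{\mathbf H}=\sqrt{v^\top\mathbf Hv}$ for $\mathbf H\succeq0$. The following assumptions on the convex function $f\in C^2(\mathbb R^d)$ are those of the original paper. They are needed only for Section 5.

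**Assumption 1** (Bounded level set). *The set $\{x:f(x)\le f(x_0)\}$ has diameter at most $D$.*

**Assumption 2** (Smoothness). *The gradient $\nabla f$ is $L$-Lipschitz.*

**Assumption 3** (Self-concordance). *There is $M>0$ such that, whenever $\rho=M\|y-x\|_{\nabla^2f(x)}<1$,*
$$(1-\rho)^2\,\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1-\rho)^{-2}\,\nabla^2f(x).$$

Let $x^*$ be a minimizer and $f^*=f(x^*)$. Put $d_{\rm eff}=\sup_x\operatorname{tr}\nabla^2f(x)/\sup_x\|\nabla^2f(x)\|_2$ and $T=d_{\rm eff}L$. Then $L\le T$, and $\operatorname{tr}\nabla^2f(x)\le T$ for all $x$.

### 3.2 METHODOLOGY

**Randomized SR1 update.** For $\mathbf R\succeq0$ and $\mathbf s\in\mathbb R^d$, define
$$\mathcal S_{\mathbf s}(\mathbf R)=\mathbf R-\frac{\mathbf R\mathbf s\mathbf s^\top\mathbf R}{\mathbf s^\top\mathbf R\mathbf s}.$$
The denominator vanishes exactly when $\mathbf R\mathbf s=0$. In that case the update is skipped: $\mathcal S_{\mathbf s}(\mathbf R)=\mathbf R$. The definition and the Cauchy–Schwarz inequality give
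$$\mathcal S_{\mathbf s}(\mathbf R)\,\mathbf s=0,\qquad0\preceq\mathcal S_{\mathbf s}(\mathbf R)\preceq\mathbf R.\tag{3}$$
The SR1 iteration is
$$\mathbf B_{k+1}=\mathbf{SR1}(\mathbf A,\mathbf B_k,\mathbf s_k)=\mathbf A-\mathcal S_{\mathbf s_k}(\mathbf A-\mathbf B_k),\tag{4}$$
so the error $\mathbf R_k=\mathbf A-\mathbf B_k$ obeys $\mathbf R_{k+1}=\mathcal S_{\mathbf s_k}(\mathbf R_k)$.

**Random directions.** The $\mathbf s_k$ are independent copies of a vector $\mathbf s$ whose coordinates are i.i.d. with mean $0$, variance $1$ and fourth moment $C_1<\infty$. Put $\kappa=\max\{3,C_1\}$, which is treated as a constant in $\mathcal O(\cdot)$. We use only that, for every unit vector $\mathbf u$,
$$\mathbb E(\mathbf u^\top\mathbf s)^2=1,\qquad\mathbb E(\mathbf u^\top\mathbf s)^4=3+(C_1-3)\sum_iu_i^4\le\kappa.\tag{5}$$

## 4 SPECTRAL ANALYSIS FOR $\mathbf A-\mathbf B_k$

### 4.1 MOTIVATION AND MAIN RESULT

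The original paper motivates (2) by letting each eigenvalue follow the flow $\dot x=-x^2$, up to a change of time scale. At time $\ell$ this flow sends $x$ to $x/(1+\ell x)$. We use its matrix version
$$F_\ell(\mathbf Q)=\mathbf Q(\mathbf I+\ell\mathbf Q)^{-1},$$
defined for $\mathbf Q\succeq0$ and $\ell\in\mathbb R$ with $\mathbf I+\ell\mathbf Q\succ0$. Checking on eigenvalues shows that $F_\ell(\mathbf Q)\succeq0$, and that
$$F_a(F_b(\mathbf Q))=F_{a+b}(\mathbf Q)\tag{6}$$
whenever the left side is defined.

We never need to show that the random iteration stays near this flow. It is enough that the two commute, and this gives the following result.

**Theorem 1.** *Let $0\preceq\mathbf B_0\preceq\mathbf A$, let $\mathbf B_k$ follow (4), and let $0<p<1$. Put $k_p=\lceil8\kappa\ln\frac1p\rceil$. With probability at least $1-p$, simultaneously for all $k\ge0$,*
$$\|\mathbf A-\mathbf B_k\|_2\le\frac{\operatorname{tr}(\mathbf A-\mathbf B_0)}{1+(k-k_p)_+/(24\kappa)}.\tag{7}$$
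*In particular, for every $r>0$, inequality (2) holds with probability at least $1-p$ for $K=\lceil24\kappa r\rceil+k_p$.*

This contains Theorem 1 of the original paper and its general form, Theorem 4 there.

For $r\ge3$, neither term of $K$ can be improved in order. If $\mathbf R_0=\mathbf I_d$ with $d=\lceil r\rceil-1$, then $\|\mathbf R_K\|_2=1>d/r$ for all $K<d$. If $\mathbf R_0=\mathbf v\mathbf v^\top$ with $\mathbf v=(1,-1)^\top$ and the coordinates of $\mathbf s$ are random signs, then $\mathbf R_K=\mathbf R_0$ with probability $2^{-K}$.

### 4.2 PROOF OF THEOREM 1

The first lemma is the commutation identity.

**Lemma 1.** *For $\mathbf Q\succeq0$, $\ell\ge0$ and every $\mathbf s\in\mathbb R^d$, we have $\mathcal S_{\mathbf s}(F_\ell(\mathbf Q))=F_\ell(\mathcal S_{\mathbf s}(\mathbf Q))$.*

The second says that one update often removes enough trace to pay for running the flow backwards for time $1/3$.

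**Lemma 2.** *Let $\mathbf Q\succeq0$ with $\operatorname{tr}\mathbf Q\le1$, and let $\mathbf s$ satisfy (5). Then $\operatorname{tr}F_{-1/3}(\mathcal S_{\mathbf s}(\mathbf Q))\le1$ with probability at least $1/(4\kappa)$.*

The matrix in Lemma 2 is always defined, since $0\preceq\mathcal S_{\mathbf s}(\mathbf Q)\preceq\mathbf I$ by (3). Both lemmas are proved in Appendix A.

*Proof of Theorem 1.* The case $\mathbf R_0=0$ is trivial, so by homogeneity we may assume $\operatorname{tr}\mathbf R_0=1$. We construct matrices $\mathbf Q_k\succeq0$ and integers $N_k\ge0$, determined by $\mathbf s_0,\dots,\mathbf s_{k-1}$, such that
$$\mathbf R_k=F_{N_k/3}(\mathbf Q_k),\qquad\operatorname{tr}\mathbf Q_k\le1.\tag{8}$$
Start from $(\mathbf Q_0,N_0)=(\mathbf R_0,0)$. Given (8), put $\mathbf Q_k^+=\mathcal S_{\mathbf s_k}(\mathbf Q_k)$. Lemma 1 gives $\mathbf R_{k+1}=F_{N_k/3}(\mathbf Q_k^+)$. Set
$$(\mathbf Q_{k+1},N_{k+1})=\begin{cases}\big(F_{-1/3}(\mathbf Q_k^+),\,N_k+1\big)&\text{if }\operatorname{tr}F_{-1/3}(\mathbf Q_k^+)\le1,\\[2pt]\big(\mathbf Q_k^+,\,N_k\big)&\text{otherwise.}\end{cases}$$
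Then (8) holds at $k+1$, by (6) in the first case and by (3) in the second. The eigenvalues of $\mathbf Q_k$ lie in $[0,1]$, so (8) yields
$$\|\mathbf R_k\|_2\le\frac1{1+N_k/3}.\tag{9}$$

By Lemma 2, the counter increases at each step with conditional probability at least $1/(4\kappa)$. Hence
$$\mathbb E\big[2^{-N_{k+1}}\mid\mathbf s_0,\dots,\mathbf s_{k-1}\big]\le\Big(1-\frac1{8\kappa}\Big)2^{-N_k}\le e^{-1/(8\kappa)}\,2^{-N_k}.$$
Thus $Z_k=2^{-N_k}e^{k/(8\kappa)}$ is a nonnegative supermartingale with $Z_0=1$. The maximal form of Markov's inequality (Ville's inequality) gives $\mathbb P(\sup_kZ_k>1/p)\le p$. Outside this event, for all $k$,
$$N_k\ge N_k\ln2\ge\frac k{8\kappa}-\ln\frac1p\ge\frac{k-k_p}{8\kappa}.$$
Since also $N_k\ge0$, (9) gives (7). $\square$

## 5 APPLICATION TO THE REGULARIZED SR1 METHOD

### 5.1 A REGULARIZED SR1 SCHEME

The original paper studies the framework
$$x_{k+1}=x_k-\big(\gamma_k\mathbf B_k+(r_k^{-1}+\epsilon_k)\mathbf I\big)^{-1}\big(\nabla f(x_k)+\epsilon_k(x_k-x_0)\big),\qquad\mathbf B_{k+1}=d_k\,\mathbf{SR1}(\nabla^2f(x_{n_k}),\mathbf B_k,\mathbf s_k).$$
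Its Theorem 2 gives parameters that reach accuracy $\varepsilon$, with high probability, in
$$\tilde{\mathcal O}\big(d_{\rm eff}L(M+1)D^2(M+\varepsilon^{-1/2})\big)\tag{10}$$
iterations. That proof follows a path of regularized problems and repeatedly changes the target Hessian. A single target turns out to suffice.

---
**Algorithm 1** Regularized SR1 with one target Hessian

1. Take $S=\lfloor32M^2LD^2\rfloor+1$ gradient steps of size $1/L$ from $x_0$, and call the result $y_0$.
2. Set $\mathbf A=\nabla^2f(y_0)$ and $\mathbf B_0=0$.
3. For $k=0,1,\dots$, put $m_k=192+(k-k_p)_+$ and $\lambda_k=192\kappa T/m_k$, and update
$$y_{k+1}=y_k-\tfrac14(\mathbf B_k+\lambda_k\mathbf I)^{-1}\nabla f(y_k),\qquad\mathbf B_{k+1}=\mathbf{SR1}(\mathbf A,\mathbf B_k,\mathbf s_k).$$
---

This is an instance of the framework with $\epsilon_k=0$, a value the original paper also uses. The parameters $(\gamma,r^{-1},d,n)$ equal $(0,L,0,0)$ during the first $S$ iterations and $(4,4\lambda_k,1,S)$ at iteration $S+k$.

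### 5.2 CONVERGENCE ANALYSIS

After the gradient steps, all Hessians on the remaining level set agree up to a constant factor. By Theorem 1, $\mathbf B_k+\lambda_k\mathbf I$ dominates $\mathbf A$ and exceeds it by at most $\lambda_k\mathbf I$. Thus $\lambda_k$, which is of order $T/k$, takes the place of $L$ in the usual rate $LD^2/k$. Appendix B makes this precise.

**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-p$, Algorithm 1 satisfies*
$$f(y_k)-f^*\le\frac{13824\,\kappa\,d_{\rm eff}LD^2}{(192+k-k_p)^2}\qquad\text{for all }k\ge k_p.$$
*Consequently, the total number of iterations needed for accuracy $\varepsilon$ is*
$$\mathcal O\Big(1+M^2LD^2+D\sqrt{d_{\rm eff}L/\varepsilon}+\ln\tfrac1p\Big).\tag{11}$$

The original proof of (10) enlarges $M$, if necessary, so that $M^2LD^2\ge1$. Under that normalization, $D\sqrt{d_{\rm eff}L}\le d_{\rm eff}LMD^2$, so (11) implies (10).

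## 6 DISCUSSION

The spectral bound for randomized SR1 follows from its trace decrease once that decrease is measured after the change of variables $F_\ell$. Independence of the coordinates enters only through (5). Theorem 1 therefore also holds for adaptively chosen directions that, conditionally on the past, satisfy $\mathbb E(\mathbf u^\top\mathbf s_k)^2=1$ and $\mathbb E(\mathbf u^\top\mathbf s_k)^4\le\kappa$ for all unit $\mathbf u$.

We have not optimized the constants. Like the original schedule, Algorithm 1 requires bounds on $L$, $M$, $D$ and $d_{\rm eff}$. The analysis does not cover the secant directions of classical SR1.

## REFERENCES

W. N. Anderson, Jr. and G. E. Trapp. Shorted operators. II. *SIAM Journal on Applied Mathematics*, 28:60–71, 1975.

Anonymous. Implicit bias of Hessian approximation in regularized randomized SR1 method. Manuscript, n.d.

J. Antezana, G. Corach, and D. Stojanoff. Bilateral shorted operators and parallel sums. arXiv:math/0509327, 2005.

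J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41:1704–1721, 2012.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2:183–202, 2009.

E. N. W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

Q. Fang, J. Mou, L. Shi, M. Xu, and R. Zhang. Kernel interpolation with continuous randomly pivoted Cholesky. arXiv:2612.40473, 2026.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53:217–288, 2011.

A. Hinrichs, D. Krieg, E. Novak, J. Prochno, and M. Ullrich. Random sections of ellipsoids and the power of random information. arXiv:1901.06639, 2019.

D. Lin, H. Ye, and Z. Zhang. Explicit convergence rates of greedy and random quasi-Newton methods. *Journal of Machine Learning Research*, 23, 2022.

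S. Mendelson. A remark on the diameter of random sections of convex bodies. arXiv:1312.3608, 2013.

A. Rodomanov and Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM Journal on Optimization*, 31:785–811, 2021.

A. K. Saibaba and A. Międlar. Randomized low-rank approximations beyond Gaussian random matrices. arXiv:2308.05814, 2023.

N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability*, 41:3081–3111, 2013.

J. A. Tropp. Convex recovery of a structured signal from independent random linear measurements. In *Sampling Theory, a Renaissance*. Birkhäuser, 2015. arXiv:1405.1102.

P. Yaskov. Lower bounds on the smallest eigenvalue of a sample covariance matrix. arXiv:1409.6188, 2014.

# Appendix

## A POSTPONED PROOFS IN SECTION 4

*Proof of Lemma 1.* Put $\mathbf R=F_\ell(\mathbf Q)$. This relation is equivalent to
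$$\mathbf Q-\mathbf R=\ell\,\mathbf R\mathbf Q.\tag{12}$$
The matrices $\mathbf Q$ and $\mathbf R$ have the same kernel, and there is nothing to prove if $\mathbf s$ lies in it. Otherwise let
$$\mathbf U=\mathbf I-\frac{\mathbf R\mathbf s\mathbf s^\top}{\mathbf s^\top\mathbf R\mathbf s},\qquad\mathbf V=\mathbf I-\frac{\mathbf s\mathbf s^\top\mathbf Q}{\mathbf s^\top\mathbf Q\mathbf s},$$
so that $\mathbf R^+:=\mathcal S_{\mathbf s}(\mathbf R)=\mathbf U\mathbf R$ and $\mathbf Q^+:=\mathcal S_{\mathbf s}(\mathbf Q)=\mathbf Q\mathbf V$. Since $\mathbf s^\top\mathbf Q^+=0$ and $\mathbf R^+\mathbf s=0$, we have $\mathbf U\mathbf Q^+=\mathbf Q^+$ and $\mathbf R^+\mathbf V=\mathbf R^+$. Multiplying (12) by $\mathbf U$ on the left and by $\mathbf V$ on the right therefore gives $\mathbf Q^+-\mathbf R^+=\ell\,\mathbf R^+\mathbf Q^+$. This says that $\mathbf R^+=F_\ell(\mathbf Q^+)$. $\square$

*Proof of Lemma 2.* We may assume $\mathbf Q\ne0$. Put
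$$X=\frac{\mathbf s^\top\mathbf Q^2\mathbf s}{\operatorname{tr}(\mathbf Q^2)},\qquad Y=\mathbf s^\top\mathbf Q\mathbf s.$$
The variable $X$ is a convex combination of the $(\mathbf u_i^\top\mathbf s)^2$, where the $\mathbf u_i$ are orthonormal eigenvectors of $\mathbf Q$. So (5) gives $\mathbb EX=1$ and $\mathbb EX^2\le\kappa$, and likewise $\mathbb EY=\operatorname{tr}\mathbf Q\le1$. By Cauchy–Schwarz, as in the Paley–Zygmund argument,
$$\tfrac12\le\mathbb E[X-Y/2]\le\mathbb E\big[X\,\mathbf 1_{\{X>Y/2\}}\big]\le\sqrt{\kappa\,\mathbb P(X>Y/2)}.$$
Thus $X>Y/2$ with probability at least $1/(4\kappa)$. On this event $\mathbf Q\mathbf s\ne0$, and $\mathbf Q^+=\mathcal S_{\mathbf s}(\mathbf Q)$ satisfies
$$\operatorname{tr}\mathbf Q^+=\operatorname{tr}\mathbf Q-\frac XY\operatorname{tr}(\mathbf Q^2)\le1-\tfrac12\operatorname{tr}(\mathbf Q^2).$$
Now $x/(1-x/3)=x+x^2/(3-x)\le x+x^2/2$ on $[0,1]$, and $0\preceq\mathbf Q^+\preceq\mathbf Q\preceq\mathbf I$. Hence
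$$\operatorname{tr}F_{-1/3}(\mathbf Q^+)\le\operatorname{tr}\mathbf Q^++\tfrac12\operatorname{tr}\big((\mathbf Q^+)^2\big)\le\operatorname{tr}\mathbf Q^++\tfrac12\operatorname{tr}(\mathbf Q^2)\le1.\qquad\square$$

## B POSTPONED PROOFS IN SECTION 5

Let $\mathbf H=\nabla^2f(x^*)$, and let $\mathcal E$ be the closed convex set $\{x:M\|x-x^*\|_{\mathbf H}\le\frac14\}$. We first record a standard consequence of self-concordance.

**Lemma 3.** *Every $x\in\mathcal E$ satisfies*
$$\tfrac12\mathbf H\preceq\nabla^2f(x)\preceq2\mathbf H,\qquad\|x-x^*\|_{\mathbf H}^2\le4\big(f(x)-f^*\big).\tag{13}$$
*Every $x\in\mathbb R^d$ with $f(x)-f^*<1/(64M^2)$ lies in the interior of $\mathcal E$.*

*Proof.* The Hessian bounds follow from Assumption 3 with $\rho\le\frac14$. Taylor's formula at $x^*$ then gives the second part of (13). If $M\|x-x^*\|_{\mathbf H}\ge\frac14$, the segment $[x^*,x]$ contains a point $z$ with $M\|z-x^*\|_{\mathbf H}=\frac14$. Convexity and (13) give $f(x)\ge f(z)\ge f^*+1/(64M^2)$. $\square$

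*Proof of Theorem 2.* Write $\Delta_k=f(y_k)-f^*$.

**Step 1: Initialization.** Gradient descent with step $1/L$ does not increase $f$, and it satisfies $f(x_S)-f^*\le L\|x_0-x^*\|_2^2/(2S)$ (Beck & Teboulle, 2009, Theorem 3.1). Hence
$$\Delta_0\le\frac{LD^2}{2S}<\frac1{64M^2}.$$
By Lemma 3, $y_0\in\mathcal E$ and $\frac12\mathbf H\preceq\mathbf A\preceq2\mathbf H$.

The matrix $\mathbf A$ is deterministic and $\operatorname{tr}\mathbf A\le T$, so the right side of (7) is at most $\lambda_k$. We work on the event of Theorem 1, where $0\preceq\mathbf A-\mathbf B_k\preceq\lambda_k\mathbf I$ for all $k$. The matrices $\mathbf P_k=4(\mathbf B_k+\lambda_k\mathbf I)\succ0$ then satisfy
$$\nabla^2f(x)\preceq4\mathbf A\preceq\mathbf P_k\preceq8\mathbf H+4\lambda_k\mathbf I\qquad\text{for all }x\in\mathcal E.\tag{14}$$

**Step 2: Descent.** Suppose $\Delta_k\le\Delta_0$, so that $y_k\in\mathcal E$. Put $h=-\mathbf P_k^{-1}\nabla f(y_k)$, and let $t$ be the largest number in $[0,1]$ with $y_k+th\in\mathcal E$. Taylor's formula and (14) give
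$$f(y_k+th)\le f(y_k)-\big(t-\tfrac12t^2\big)\|h\|_{\mathbf P_k}^2\le f(y_0).$$
By Lemma 3 this point is interior to $\mathcal E$, which forces $t=1$. By induction, $\Delta_k$ is nonincreasing, and for all $k$,
$$\Delta_{k+1}\le\Delta_k-\tfrac12\|h\|_{\mathbf P_k}^2=\Delta_k+\min_v\Big\{\nabla f(y_k)^\top v+\tfrac12\|v\|_{\mathbf P_k}^2\Big\}.\tag{15}$$

**Step 3: The rate.** As in the usual analysis of gradient methods, take $v=\theta(x^*-y_k)$ in (15), with $\theta\ge0$. Convexity gives $\nabla f(y_k)^\top v\le-\theta\Delta_k$. By (13), (14) and Assumption 1, $\|y_k-x^*\|_{\mathbf P_k}^2\le32\Delta_k+4\lambda_kD^2$. Therefore
$$\Delta_{k+1}\le(1-\theta+16\theta^2)\Delta_k+2\theta^2\lambda_kD^2.$$
Choose $\theta=6/m_k\le1/32$ and put $G=72\cdot192\,\kappa TD^2=13824\,\kappa TD^2$. Then
$$\Delta_{k+1}\le\Big(1-\frac3{m_k}\Big)\Delta_k+\frac G{m_k^3}.$$
We claim that $\Delta_k\le G/m_k^2$ for all $k\ge k_p$. At $k=k_p$ this holds because $\Delta_{k_p}\le\frac12LD^2\le\frac38\kappa TD^2=G/192^2$. If it holds at some $k\ge k_p$, then
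$$\Delta_{k+1}\le G\,\frac{m_k-2}{m_k^3}\le\frac G{(m_k+1)^2}=\frac G{m_{k+1}^2},$$
since $(m-2)(m+1)^2=m^3-3m-2\le m^3$. This proves the claim. In particular, $S+k_p+\lceil\sqrt{G/\varepsilon}\,\rceil$ iterations suffice for accuracy $\varepsilon$, which is (11). $\square$
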